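# A Short Proof of the Oracle Posterior Rate under the Projection Prior

Claude

*Autonomous unpublished manuscript*

**Abstract**—Babenko and Belitser proved that, in the Gaussian white noise model, a suitably adjusted posterior based on a hierarchical projection prior concentrates at the oracle projection rate, nonasymptotically and uniformly over $\ell_2$. We give a short proof of this theorem. An elementary quadratic inequality and Jensen's inequality bound the posterior squared error for each fixed realization of the noise. The noise enters this bound through a single number, which does not depend on the signal and has expectation at most 10. The argument gives explicit constants and covers every prior on the cut-off that decays at most exponentially.

**Key words:** Bayes approach, exponential weights, oracle inequality, oracle posterior rate, projection prior.

**Mathematics Subject Classification:** primary 62G20, 62C10; secondary 62G05.

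## 1. INTRODUCTION

Let the data $X=(X_1,X_2,\ldots)$ follow the Gaussian sequence model

$$X_i=\theta_i+\frac{\xi_i}{\sqrt n},\qquad i\in\mathbb N=\{1,2,\ldots\},\tag{1}$$

with an unknown signal $\theta\in\ell_2$, a known $n\ge1$ and independent $\mathcal N(0,1)$ errors $\xi_i$. A projection estimator keeps the first $N$ observations and replaces the others by zero. The best cut-off $N$ depends on the true signal $\theta_0$, and the corresponding risk $r_n(\theta_0)$ is called the oracle risk.

Babenko and Belitser [1] put a geometric prior on $N$ and a normal prior on the first $N$ coordinates. Their main result, Theorem 2 of [1], says that the posterior concentrates about $\theta_0/2$, and its empirical Bayes version about $\theta_0$, at the rate $r_n(\theta_0)$. Their proof estimates the expected posterior probability of each cut-off by Gaussian integration. It then divides the cut-offs into three classes according to their risk and sums the estimates over each class. This takes five lemmas and two corollaries.

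Later work has widened the scope of such results. Belitser [2] treats inverse problems, with different weights on the cut-offs. Belitser and Nurushev [3] treat general projection structures, under exponential moment conditions on the noise and a summability condition on the family of models. General theorems for other hierarchical priors are given in [7] and [9]. For the theorem of [1] itself, we know of no earlier proof shorter than the original one.

In this paper we average over the posterior first, keeping the noise fixed, and take the expectation only at the end. There are three steps.

1. The risk of any cut-off is bounded in terms of its log Bayes factor against the oracle, the oracle risk and one functional $W$ of the noise.
2. The posterior mean of that Bayes factor is known exactly, so Jensen's inequality applies.
3. The expectation of $W$ is at most 10.

Only the last step uses the law of the noise, and it involves neither the signal nor the prior. We need no estimates of individual posterior probabilities, no partition of the cut-offs, no union bound over models and no tests.

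The tools have well-known sources. Step 2 is the information inequality used for exponential weights and posteriors; see [5], [11], [12]. Step 3 is a standard martingale bound, recorded for instance in Lemma 2 of Golubev [8]. Step 1 is a crude form of the comparison used for penalized projection estimators in [4] and [8], and the requirement that the penalty per coordinate exceed the noise variance is familiar from [4].

The closest argument we know is that of Golubev [8]. Following Leung and Barron [12], he uses Stein's identity to bound the risk of a mixture of projection estimators with Akaike's penalty, which matches just one value of the prior parameter in [1]. The bound of Dai, Rigollet, Xia and Zhang [6] for exponential weights requires a larger penalty and a much higher temperature than those arising in [1]. Both [6] and [8] control the product of signal and noise as a random process. Our observation is that this is unnecessary here: the normal prior supplies the penalty $\log4>1$, which leaves enough room to absorb that product coordinate by coordinate.

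## 2. PRELIMINARIES

We write $P_{\theta_0}$ and $E_{\theta_0}$ for probability and expectation under (1) with $\theta=\theta_0$. The projection estimator $\widehat\theta(k)=(X_iI\{i\le k\})_{i\in\mathbb N}$ has risk

$$\mathcal R_n(k,\theta_0)=\frac kn+\sum_{i>k}\theta_{0i}^2,\qquad k\in\mathbb N.$$

Let $N_o$ minimize this risk and put $r_n(\theta_0)=\mathcal R_n(N_o,\theta_0)$. Then

$$1\le N_o\le n\,r_n(\theta_0).\tag{2}$$

The prior has two levels. First, $N=k$ with probability $\lambda_k$, $k\in\mathbb N$. Given $N=k$, the coordinates $\theta_1,\ldots,\theta_k$ are independent $\mathcal N(0,1/n)$ and the others vanish. The choice made in [1] is

$$\lambda_k=(1-e^{-\alpha})e^{-\alpha(k-1)}.\tag{3}$$

Introduce

$$Y_i=\sqrt n\,X_i,\qquad S_k=\sum_{i\le k}(Y_i^2-\log4).$$

Given $N=k$, the $Y_i$ are independent centered normal variables, with variance 2 for $i\le k$ and variance 1 for $i>k$. Their law therefore has density $\prod_{i\le k}2^{-1/2}e^{Y_i^2/4}=e^{S_k/4}$ with respect to the law of pure noise. By Bayes' formula,

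$$p_k=P(N=k\mid X)=\frac{\lambda_ke^{S_k/4}}{\sum_l\lambda_le^{S_l/4}}.\tag{4}$$

The marginal law of $X$ and all the laws $P_{\theta_0}$, $\theta_0\in\ell_2$, are equivalent to the law of pure noise, so the choice of version in (4) is immaterial.

Normal conjugacy gives the posterior

$$P(\cdot\mid X)=\sum_kp_k\bigotimes_{i}\mathcal N\Big(\frac{X_i}{2}I\{i\le k\},\ \frac{I\{i\le k\}}{2n}\Big),\tag{5}$$

where $\mathcal N(0,0)$ is the point mass at zero. The empirical Bayes posterior of [1] has the same weights and recentered components:

$$P'(\cdot\mid X)=\sum_kp_k\bigotimes_{i}\mathcal N\Big(X_iI\{i\le k\},\ \frac{I\{i\le k\}}{2n}\Big).\tag{6}$$

The corresponding expectations are denoted by $E(\cdot\mid X)$ and $E'(\cdot\mid X)$. Finally, we measure the size of the noise by

$$W=\sup_{k\ge0}\Big(V_k-\frac98k\Big),\qquad V_k=\sum_{i\le k}\xi_i^2.\tag{7}$$

Thus $W\ge0$, and $V_k\le\frac98k+W$ for all $k$.

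## 3. MAIN RESULTS

We state the results here and prove them in Sections 5 and 6. The first one is a deterministic oracle inequality.

**Theorem 1.** *Let $\lambda$ be any probability distribution on $\mathbb N$. Let $X=\theta_0+\xi/\sqrt n$, where $\theta_0\in\ell_2$ and $\xi$ is any real sequence with $W<\infty$. Then the weights (4) are well defined and, for every $m$ with $\lambda_m>0$,*

$$E\big(\|\theta-\theta_0/2\|^2\mid X\big)\le E'\big(\|\theta-\theta_0\|^2\mid X\big)\le162\,\mathcal R_n(m,\theta_0)+\frac{72\log(1/\lambda_m)+22W}{n}.$$

Averaging over the noise gives the theorem of Babenko and Belitser, for a wider class of priors.

**Theorem 2.** *In model (1), suppose that $\lambda_k\ge e^{-ak}$ for some $a>0$ and all $k\in\mathbb N$, and put $C=382+72a$. Then, for all $n$, all $\theta_0\in\ell_2$ and all $M>0$,*

$$E_{\theta_0}P\big\{\|\theta-\theta_0/2\|^2\ge Mr_n(\theta_0)\mid X\big\}\le\frac CM,\qquad E_{\theta_0}P'\big\{\|\theta-\theta_0\|^2\ge Mr_n(\theta_0)\mid X\big\}\le\frac CM.$$

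*In particular, these bounds hold for the prior (3) with any $\alpha>0$ and a constant $C$ depending only on $\alpha$. On the whole range $\alpha\in[\frac16-\log\frac2{\sqrt3},\frac12]$ considered in [1], one can take $C=670$.*

The results of [1] on the Bayes estimators and on the shifted posterior (Theorem 1 and Corollary 1 there) follow as well.

**Corollary 1.** *Let $\widehat\theta$ be either $E'(\theta\mid X)$ or $\widehat\theta(\widehat N)$ with $\widehat N$ drawn from (4). Under the conditions of Theorem 2,*

$$E_{\theta_0}\|\widehat\theta-\theta_0\|^2\le Cr_n(\theta_0),\qquad E_{\theta_0}P\big\{\|\theta-\theta_0+\widehat\theta/2\|^2\ge Mr_n(\theta_0)\mid X\big\}\le\frac{5C}{2M}.$$

**Remark 1.** Once the posteriors are defined by (4)–(6), normality of the errors serves only to bound $EW$. Kingman's inequality [10] states that a random walk started at zero, with i.i.d. steps of mean $-d<0$ and variance $v$, has expected supremum at most $v/(2d)$. Hence Theorem 2 holds for any i.i.d. errors with $E\xi_1^2\le1$ and $E\xi_1^4<\infty$, with $C=162+72a+88\operatorname{Var}(\xi_1^2)$.

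**Remark 2.** The paper [1] also bounds false selection probabilities (Theorems 3 and 4 there). These are separate from its main theorem, and we do not reprove them.

## 4. POSTERIOR RATE: FROM ORACLE TO MINIMAX

As explained in [1], the local rate yields global ones. Suppose that $r_n(\theta)\le K\rho_n$ for all $\theta$ in a class $\Theta\subseteq\ell_2$. Theorem 2, applied with $M/K$ in place of $M$, gives

$$\sup_{\theta_0\in\Theta}E_{\theta_0}P'\big\{\|\theta-\theta_0\|^2\ge M\rho_n\mid X\big\}\le\frac{CK}{M},$$

and likewise for $P(\cdot\mid X)$ about $\theta_0/2$. For example, on the Sobolev ellipsoid $\{\theta:\sum_ii^{2\beta}\theta_i^2\le Q\}$, the cut-off $\lceil n^{1/(2\beta+1)}\rceil$ shows that one can take $K=2+Q$ and the minimax rate $\rho_n=n^{-2\beta/(2\beta+1)}$.

## 5. TECHNICAL RESULTS

We need two lemmas. Put

$$\mu_i=\sqrt n\,\theta_{0i},\qquad B_k=\sum_{i>k}\mu_i^2,\qquad R_k=k+B_k=n\mathcal R_n(k,\theta_0),$$

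so that $Y_i=\mu_i+\xi_i$.

**Lemma 1.** *If $W<\infty$, then for all $k,m\in\mathbb N$,*

$$R_k\le9(S_m-S_k)+81R_m+\tfrac{81}{8}W.$$

**Proof.** Apply the inequality $(u+v)^2\le9u^2+\frac98v^2$ to $\mu_i=Y_i-\xi_i$ and to $Y_i=\mu_i+\xi_i$. This gives

$$\tfrac19\mu_i^2-\tfrac18\xi_i^2\le Y_i^2\le9\mu_i^2+\tfrac98\xi_i^2.$$

Let $j=\max\{k,m\}$, so that $V_j\le\frac98(k+m)+W$. Since at least one of the two sums below is empty,

$$\begin{aligned}
S_m-S_k&=\sum_{k<i\le m}Y_i^2-\sum_{m<i\le k}Y_i^2+(k-m)\log4\\
&\ge\tfrac19(B_k-B_j)-9(B_m-B_j)-\tfrac98V_j+(k-m)\log4\\
&\ge\tfrac19B_k+\big(\log4-\tfrac{81}{64}\big)k-9B_m-\big(\log4+\tfrac{81}{64}\big)m-\tfrac98W\\
&\ge\tfrac19R_k-9R_m-\tfrac98W.
\end{aligned}$$

The last step uses $\log4-\frac{81}{64}=0.120\ldots>\frac19$ and $\log4+\frac{81}{64}<9$. □

**Lemma 2.** *If the $\xi_i$ are independent $\mathcal N(0,1)$, then $\Pr\{W>x\}\le e^{-x/10}$ for all $x\ge0$. Consequently, $EW\le10$.*

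**Proof.** We have $Ee^{\xi_1^2/10}=(5/4)^{1/2}\le e^{9/80}$, because $\log\frac54=0.223\ldots<\frac9{40}$. Hence $U_k=\exp\{(V_k-\frac98k)/10\}$ is a nonnegative supermartingale with $U_0=1$. By Ville's maximal inequality [13], any such process satisfies $\Pr\{\sup_kU_k>t\}\le1/t$ for $t>0$. Take $t=e^{x/10}$ for the first claim, and integrate over $x$ for the second. □

## 6. PROOFS OF THE THEOREMS

**Proof of Theorem 1.** Since $R_k\ge0$, Lemma 1 shows that the sequence $(S_k)$ is bounded above. The denominator in (4) is therefore finite, and

$$\sum_kp_k\,e^{(S_m-S_k)/4}=\frac{e^{S_m/4}}{\sum_l\lambda_le^{S_l/4}}\le\frac1{\lambda_m}.\tag{8}$$

Jensen's inequality, Lemma 1 and (8) give

$$\sum_kp_kR_k\le36\log\sum_kp_ke^{R_k/36}\le36\log\frac1{\lambda_m}+81R_m+\frac{81}8W.\tag{9}$$

On the other hand, adding the variance and the squared bias of each component in (5) and (6), we get

$$\begin{aligned}
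nE\big(\|\theta-\theta_0/2\|^2\mid X\big)&=\sum_kp_k\Big(\frac k2+\frac{V_k+B_k}4\Big),\\
nE'\big(\|\theta-\theta_0\|^2\mid X\big)&=\sum_kp_k\Big(\frac k2+V_k+B_k\Big).
\end{aligned}\tag{10}$$

The first sum is at most the second. By (7), the second is at most $2\sum_kp_kR_k+W$. Substituting (9) completes the proof. □

**Proof of Theorem 2.** By Lemma 2, $W$ is almost surely finite and $EW\le10$. Apply Theorem 1 with $m=N_o$, take expectations and use (2):

$$E_{\theta_0}E\big(\|\theta-\theta_0/2\|^2\mid X\big)\le E_{\theta_0}E'\big(\|\theta-\theta_0\|^2\mid X\big)\le162\,r_n(\theta_0)+\frac{72aN_o+220}n\le Cr_n(\theta_0).\tag{11}$$

Both bounds now follow from Markov's inequality.

The prior (3) satisfies the hypothesis with $a=\max\{\alpha,-\log(1-e^{-\alpha})\}$. On the range considered in [1] we have $0.02<\alpha\le\frac12$, so $1-e^{-\alpha}>e^{-4}$. Thus $a=4$ is admissible, which gives $C=670$. □

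**Proof of Corollary 1.** Given $X$, the expected loss of $\widehat\theta(\widehat N)$ equals $n^{-1}\sum_kp_k(V_k+B_k)$. By convexity, this quantity also bounds the loss of $E'(\theta\mid X)=\sum_kp_k\widehat\theta(k)$. The first claim therefore follows from (10) and (11). For the second, combine the first claim, (11) and Markov's inequality with

$$\|\theta-\theta_0+\widehat\theta/2\|^2\le2\|\theta-\theta_0/2\|^2+\tfrac12\|\widehat\theta-\theta_0\|^2.\qquad\square$$

**Remark 3.** The same steps give an exponential bound of the form obtained in [3] for other data dependent measures. A draw from (6) can be written as $\theta_i=(X_i+Z_i/\sqrt{2n})I\{i\le\widehat N\}$, where the $Z_i$ are i.i.d. $\mathcal N(0,1)$ and independent of $(X,\widehat N)$. Let $W'$ be the functional (7) of the sequence $(Z_i)$. Then

$$n\|\theta-\theta_0\|^2\le2V_{\widehat N}+\sum_{i\le\widehat N}Z_i^2+B_{\widehat N}\le4R_{\widehat N}+2W+W'.$$

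Take $m=N_o$ and $x\ge0$. By Lemma 2, and by (8) with Markov's inequality, each of the events

$$\{W>10x\},\qquad\{W'>10x\},\qquad\{S_m-S_{\widehat N}>4\log(1/\lambda_m)+4x\}$$

has probability at most $e^{-x}$. Applying Lemma 1 outside these events, we obtain, under the conditions of Theorem 2,

$$E_{\theta_0}P'\Big\{\|\theta-\theta_0\|^2>(324+144a)\,r_n(\theta_0)+\frac{579x}n\ \Big|\ X\Big\}\le3e^{-x}.$$

## REFERENCES

1. A. Babenko and E. Belitser, "Oracle Convergence Rate of Posterior under Projection Prior and Bayesian Model Selection", Math. Methods Statist. **19**, 219–245 (2010).
2. E. Belitser, "On Coverage and Local Radial Rates of Credible Sets", Ann. Statist. **45**, 1124–1151 (2017).
3. E. Belitser and N. Nurushev, "General Framework for Projection Structures", arXiv:1904.01003 (2019).
4. L. Birgé and P. Massart, "Gaussian Model Selection", J. Eur. Math. Soc. **3**, 203–268 (2001).
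5. O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Math. **1851** (Springer, Berlin, 2004).
6. D. Dai, P. Rigollet, L. Xia, and T. Zhang, "Aggregation of Affine Estimators", Electron. J. Statist. **8**, 302–327 (2014).
7. C. Gao, A. W. van der Vaart, and H. H. Zhou, "A General Framework for Bayes Structured Linear Models", Ann. Statist. **48**, 2848–2878 (2020).
8. G. K. Golubev, "Exponential Weighting and Oracle Inequalities for Projection Methods", arXiv:1206.4285 (2012) [in Russian].
9. Q. Han, "Oracle Posterior Contraction Rates under Hierarchical Priors", Electron. J. Statist. **15**, 1085–1153 (2021).
10. J. F. C. Kingman, "Some Inequalities for the Queue GI/G/1", Biometrika **49**, 315–324 (1962).
11. W. Kruijer and A. W. van der Vaart, "Analyzing Posteriors by the Information Inequality", IMS Collections **9**, 227–240 (2013).
12. G. Leung and A. R. Barron, "Information Theory and Mixing Least-Squares Regressions", IEEE Trans. Inform. Theory **52**, 3396–3410 (2006).
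13. J. Ville, *Étude critique de la notion de collectif* (Gauthier-Villars, Paris, 1939).
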